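# IntSGD: Convergence from a Single Bound on the Step Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems for IntSGD, the integer-rounding variant of distributed SGD due to Mishchenko, Wang, Kovalev and Richtárik (2022). The original analysis carries a reserved negative term through its recursions in order to cancel the rounding error. We show that this device is unnecessary. The total squared step length satisfies an inequality of its own, which does not involve the objective. Inserted into the textbook analysis of SGD, it gives the non-smooth, smooth and non-convex theorems at once, with no loss in assumptions, stepsizes or proved constants. We also resolve a factor of two between the statement and the proof of the original smooth theorem. The printed constant is false in general, but it is true for convex smooth sample losses.

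## 1 Introduction

Gradient compression is most convenient when the compressed messages can be added without being decoded. IntSGD (Mishchenko et al., 2022) achieves this for the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

All $n$ workers multiply their stochastic gradients by a common scale and round the results to integers. The scale is computed from earlier steps, so the rounding noise depends on the whole history of the run.

**The original analysis.** The main result of Mishchenko et al. (2022), their Theorems 1–3, is that IntSGD keeps the rates of SGD in three regimes. Their Lemma 2 alters the usual distance recursion by adding and subtracting $\|x^{t+1}-x^t\|^2$. Their Lemma 3 unrolls the altered recursion and cancels the negative terms against later rounding errors. The non-convex proof repeats the reservation, the variance decomposition and the cancellation for function values. We know of no other proof of these theorems.

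**Related techniques.** General frameworks for noise with memory add an auxiliary sequence to the Lyapunov function (Gorbunov et al., 2020; see the survey by Gorbunov, 2023). Closer to our approach are analyses of error feedback that work with the compression error summed over the run (Stich & Karimireddy, 2020; Sahu et al., 2021).

Several of our ingredients are known. The variance bound for rounding and the summation of geometric weights both appear in the original proof. Analyzing a stochastic method through a general smooth potential goes back to Polyak & Tsypkin (1973). Our two potentials give the standard SGD arguments of Nemirovski et al. (2009) and Ghadimi & Lan (2013). What we add is that the step lengths can be bounded on their own, after which these arguments need no alteration.

### 1.1 Contributions

Table 1 compares the two proofs.

*Table 1: Structure of the proofs of Theorems 1–3.*

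| | Mishchenko et al. (2022) | This paper |
|---|---|---|
| Reserved negative term | in each recursion | none |
| Descent recursions | two, both altered | one, the standard one |
| Rounding error is treated | inside each recursion | once, without the objective |
| The three regimes | three proofs | three substitutions |

- **One lemma for three theorems.** Lemma 1 says that rounding at most doubles the expected sum of squared steps, up to a safeguard term. Its proof is a one-step induction. The complete proof of Theorems 1–3 is in Appendices A.1 and A.2, and it invokes no result of the original paper.
- **The constant in the smooth case.** The original Theorem 2 is printed with a bound half as large as the one its proof gives. We prove the larger bound and show that its constant is optimal, so the printed statement is false in its stated generality. We also prove the printed bound in the setting that the original paper uses to motivate its assumption. These two supplements are not needed for the main proof.

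## 2 Integer Rounding and IntSGD

For $y\in\mathbb R$, let $\mathrm{Int}(y)$ be $\lfloor y\rfloor$ plus a Bernoulli variable with mean $y-\lfloor y\rfloor$. It has mean $y$ and variance at most $1/4$. Vectors are rounded coordinate-wise, and every rounding uses fresh randomness.

### 2.1 The algorithm

Fix a starting point $x^0$ and deterministic stepsizes $\eta_t>0$. Let $\mathbb E_t$ denote expectation given the history before iteration $t$. This history determines $x^t$ and a scaling vector $\alpha_t\in\mathbb R^d_{++}$.

Given the history, the workers independently draw vectors $g_i^t$. Their means satisfy $\mathbb E_t g_i^t\in\partial f_i(x^t)$ in the non-smooth convex case and $\mathbb E_t g_i^t=\nabla f_i(x^t)$ otherwise. Put $g^t:=\frac1n\sum_i g_i^t$. IntSGD is the iteration

$$x^{t+1}=x^t-\eta_t\tilde g^t,\qquad \tilde g^0:=g^0,\qquad \tilde g^t:=\frac1{n\alpha_t}\circ\sum_{i=1}^n\mathrm{Int}(\alpha_t\circ g_i^t)\quad(t\ge1),$$

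where products and reciprocals of vectors are coordinate-wise.

### 2.2 The effect of rounding

Let $\mathbb E_Q$ denote expectation over the roundings of iteration $t\ge1$ only. Coordinate $j$ of $\tilde g^t$ is an average of $n$ independent unbiased roundings, each with variance at most $1/(4\alpha_{t,j}^2)$. Hence

$$\mathbb E_Q\,\tilde g^t=g^t,\qquad \mathbb E_Q\|\tilde g^t\|^2\le\|g^t\|^2+\frac1{4n}\sum_{j=1}^d\frac1{\alpha_{t,j}^2}.\tag{1}$$

## 3 Analysis of IntSGD

Our assumptions and theorems are numbered as in the original paper. The first assumption is used in all three of its proofs.

**Assumption 1.** There are $\beta\in[0,1)$ and $\varepsilon\ge0$ such that, for all $t\ge1$,

$$\sum_{j=1}^d\mathbb E\frac{\eta_t^2}{\alpha_{t,j}^2}\le\eta_t^2\varepsilon^2+2n(1-\beta)\sum_{s=0}^{t-1}\beta^s\,\mathbb E\|x^{t-s}-x^{t-s-1}\|^2.$$

For example, the default rule of IntSGD satisfies it with equality:

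$$\alpha_{t,j}=\frac{\sqrt d}{\sqrt{2nr_t/\eta_t^2+\varepsilon^2}},\qquad r_t=\beta r_{t-1}+(1-\beta)\|x^t-x^{t-1}\|^2,\qquad r_0=0.\tag{2}$$

**The idea of the proof.** In expectation, a squared step is the sum of a gradient part and a rounding part. Apart from the $\varepsilon$ term, Assumption 1 makes the rounding parts at most half of the total over the run. The total is therefore at most twice the sum of the gradient parts.

**Lemma 1.** *Under Assumption 1, for every $k\ge0$,*

$$\sum_{t=0}^k\mathbb E\|x^{t+1}-x^t\|^2\le2\sum_{t=0}^k\eta_t^2\Big(\mathbb E\|g^t\|^2+\frac{\varepsilon^2}{4n}\Big).$$

After this lemma, neither $\alpha_t$ nor $\beta$ appears in the convergence proof.

Below we write

$$H_k:=\sum_{t=0}^k\eta_t,\qquad \Gamma_k:=\sum_{t=0}^k\eta_t^2,\qquad \hat x^k:=\frac1{H_k}\sum_{t=0}^k\eta_tx^t.$$

In the convex cases, $x^*$ is a minimizer of $f$ and $R:=\|x^0-x^*\|$.

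### 3.1 Non-smooth analysis

**Assumption 2.** For all $t$, we have $\|\mathbb E_tg^t\|^2\le G^2$ and $\frac1n\sum_i\mathbb E_t\|g_i^t-\mathbb E_tg_i^t\|^2\le\sigma^2$.

**Theorem 1.** *If $f_1,\dots,f_n$ are convex and Assumptions 1 and 2 hold, then*

$$\mathbb E f(\hat x^k)-f(x^*)\le\frac{R^2+2\big(G^2+\frac{\sigma^2}n+\frac{\varepsilon^2}{4n}\big)\Gamma_k}{2H_k}.$$

This implies the original statement, which has the smaller denominator $2H_{k-1}$.

### 3.2 Smooth analysis

**Assumption 3.** For all $t$, we have $\mathbb E_tg_i^t=\nabla f_i(x^t)$ and $\mathbb E_t\|g^t\|^2\le\mathcal L\,(f(x^t)-f(x^*))+\sigma_*^2/n$, where $\mathcal L,\sigma_*\ge0$.

**Theorem 2.** *If $f$ is convex, Assumptions 1 and 3 hold, and $\eta_t\le\frac1{2\mathcal L}$ for all $t$, then*

$$\mathbb E f(\hat x^k)-f(x^*)\le\frac{R^2+2\big(\frac{\sigma_*^2}n+\frac{\varepsilon^2}{4n}\big)\Gamma_k}{H_k}.\tag{3}$$

The original proof also yields (3), but the original statement prints $2H_k$ in the denominator. No argument can supply the extra factor.

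**Proposition 1.** *Among instances satisfying the hypotheses of Theorem 2, the ratio of the left side of (3) to the right side has supremum $1$. The ratio can exceed $1/2$ even under the default rule (2), for any $\beta\in[0,1)$.*

Following Gower et al. (2019), the original paper motivates Assumption 3 by the case of convex smooth sample losses. In that case the printed bound does hold, and for twice the range of stepsizes.

**Proposition 2.** *Let $f_i=\mathbb E_\xi f_i(\cdot;\xi)$, where each $f_i(\cdot;\xi)$ is convex with $L_i$-Lipschitz gradient. Let $g_i^t=\nabla f_i(x^t;\xi_i^t)$ with fresh independent samples. Put $\mathcal L=4\max_iL_i$ and $\sigma_*^2=\frac2n\sum_i\mathbb E_\xi\|\nabla f_i(x^*;\xi)\|^2$, assumed finite. If Assumption 1 holds and $\eta_t\le1/\mathcal L$ for all $t$, then (3) holds with denominator $2H_k$.*

### 3.3 Non-convex analysis

**Assumption 4.** The function $f$ has $L$-Lipschitz gradient and is bounded below by $f^{\inf}$. Moreover, $\mathbb E\|g_i^t-\nabla f_i(x^t)\|^2\le\sigma^2$ for all $i$ and $t$.

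**Theorem 3.** *Let Assumptions 1 and 4 hold, and let $\eta_t\le\frac1{2L}$ for all $t$. Draw $\tau\in\{0,\dots,k\}$ independently of the run, with $\mathbb P(\tau=t)=\eta_t/H_k$. Then*

$$\mathbb E\|\nabla f(x^\tau)\|^2\le2\,\frac{f(x^0)-f^{\inf}+L\big(\frac{\sigma^2}n+\frac{\varepsilon^2}{4n}\big)\Gamma_k}{H_k}.$$

### 3.4 Explicit rates

Take $K=k+1$ steps of constant size $\eta$. Each bound above has the form $A/(\eta K)+B\eta$ and holds for $\eta\le\bar\eta$, where $\bar\eta=\infty$ in Theorem 1. The choice $\eta=\min\{\bar\eta,\sqrt{A/(BK)}\}$ makes it at most $2\sqrt{AB/K}+A/(\bar\eta K)$. This gives the following rates.

**Corollary 1.** *With these stepsizes and $\Delta:=f(x^0)-f^{\inf}$, the bounds of Theorems 1, 2 and 3 are, respectively,*

$$\mathcal O\Big(\frac{R(\sigma+\varepsilon)}{\sqrt{nK}}+\frac{RG}{\sqrt K}\Big),\qquad \mathcal O\Big(\frac{R(\sigma_*+\varepsilon)}{\sqrt{nK}}+\frac{\mathcal LR^2}K\Big),\qquad \mathcal O\Big(\frac{\sqrt{L\Delta}\,(\sigma+\varepsilon)}{\sqrt{nK}}+\frac{L\Delta}K\Big).$$

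## 4 Conclusion

The standard analysis of SGD sees unbiased noise only through the sum of squared steps. Adaptive integer rounding at most doubles that sum, up to the safeguard term, and this accounts for all three convergence theorems of IntSGD. We have not considered IntDIANA, the separate algorithm in the appendix of the original paper.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Write the claim as $S_k\le2A_k$, with both sides in $[0,\infty]$, and put $S_{-1}=A_{-1}=0$. By (1) and Assumption 1,

$$\mathbb E\|x^{t+1}-x^t\|^2\le\eta_t^2\Big(\mathbb E\|g^t\|^2+\frac{\varepsilon^2}{4n}\Big)+\frac{1-\beta}2\sum_{s=0}^{t-1}\beta^s\,\mathbb E\|x^{t-s}-x^{t-s-1}\|^2.$$

This also holds for the exact step $t=0$. Summing over $t\le k$ and using that $S_k$ is nondecreasing, we get

$$S_k\le A_k+\frac{1-\beta}2\sum_{s=0}^{k-1}\beta^sS_{k-1-s}\le A_k+\frac12S_{k-1}.$$

By induction, $S_k\le A_k+A_{k-1}\le2A_k$. ∎

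### A.2 Proof of Theorems 1–3

Let $V\ge0$ have $\ell$-Lipschitz gradient, and put $u_t:=\mathbb E\langle\nabla V(x^t),g^t\rangle$. All expectations are finite, as we check at the end. Sum the standard inequality

$$V(x^{t+1})\le V(x^t)-\eta_t\langle\nabla V(x^t),\tilde g^t\rangle+\frac\ell2\|x^{t+1}-x^t\|^2$$

over $t\le k$ and take expectations. Since rounding is unbiased and $V\ge0$, Lemma 1 gives

$$\sum_{t=0}^k\eta_t\big(u_t-\ell\eta_t\,\mathbb E\|g^t\|^2\big)\le V(x^0)+\frac{\ell\varepsilon^2}{4n}\Gamma_k.\tag{4}$$

Each theorem is now a substitution into (4).

**Theorem 1.** Take $V=\frac12\|\cdot-x^*\|^2$ and $\ell=1$. Convexity gives $u_t\ge\mathbb Ef(x^t)-f(x^*)\ge0$, so by Jensen's inequality

$$\sum_{t=0}^k\eta_tu_t\ge H_k\big(\mathbb Ef(\hat x^k)-f(x^*)\big).\tag{5}$$

Independence of the workers gives $\mathbb E\|g^t\|^2\le G^2+\sigma^2/n$. Insert this and (5) into (4).

**Theorem 2.** Take the same $V$, so that (5) again holds. Assumption 3 gives $\mathbb E\|g^t\|^2\le\mathcal Lu_t+\sigma_*^2/n$. The bracket in (4) is therefore at least $u_t/2-\eta_t\sigma_*^2/n$, and (5) gives (3).

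**Theorem 3.** Take $V=f-f^{\inf}$ and $\ell=L$. Then $u_t=\mathbb E\|\nabla f(x^t)\|^2$, and independence gives $\mathbb E\|g^t\|^2\le u_t+\sigma^2/n$. The bracket in (4) is at least $u_t/2-L\eta_t\sigma^2/n$. Conclude using $\sum_t\eta_tu_t=H_k\,\mathbb E\|\nabla f(x^\tau)\|^2$.

**Finiteness.** By Lemma 1 and induction, it suffices to show that $g^t$ is square integrable whenever $x^t$ is. This is immediate under Assumption 2, and it follows from the Lipschitz gradient under Assumption 4. Under Assumption 3, the quantity $m:=(\mathbb E_t\|g^t\|^2)^{1/2}$ is finite and at least $\|\nabla f(x^t)\|$. Convexity gives $m^2\le\mathcal Lm\|x^t-x^*\|+\sigma_*^2/n$, and hence $m^2\le\mathcal L^2\|x^t-x^*\|^2+2\sigma_*^2/n$. ∎

## B The Constant in the Smooth Case

### B.1 Proof of Proposition 1

We use a Huber function, a standard source of worst cases for gradient methods (Drori & Teboulle, 2014; Grimmer & Shen, 2026).

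**The instance.** Let $K=k+1\to\infty$ and $c=K^{-2/3}$, so that $Kc\to\infty$ and $Kc^2\to0$. Take $n=d=1$, $x^0=1$, $\eta_t=\frac12$, $\varepsilon=2c$, and

$$f(x)=\begin{cases}x^2/4,&|x|\le2c,\\ c|x|-c^2,&|x|>2c.\end{cases}$$

This function is convex and smooth, with minimizer $x^*=0$. For $x\ge0$,

$$0\le f'\le c,\qquad (f')^2\le f\le\frac{x^2}4,\qquad cx-c^2\le f\le cx,\qquad xf'=f+(f')^2.\tag{6}$$

At $x\ne0$, let the stochastic gradient be $g=\pm\sqrt{f(x)}$ with probabilities $\frac12\big(1\pm f'(x)/\sqrt{f(x)}\big)$. At $x=0$, let $g=0$. Then $\mathbb Eg=f'(x)$ and $g^2=f(x)$, so Assumption 3 holds with $\mathcal L=1$ and $\sigma_*=0$. The right side of (3) equals $(2+Kc^2)/K$.

Choose numbers $\lambda_t\in[1,2)$ with $\lambda_0=1$ and $\lambda_t^2\le2\lambda_{t-1}$, and set $\alpha_t=1/(\lambda_t\sqrt{f(x^t)})$. Then $\alpha_tg^t=\pm1/\lambda_t$, so $\tilde g^t$ equals $\lambda_tg^t$ with probability $1/\lambda_t$ and is zero otherwise. By (6), each step has length at most $x^t/2$. Thus the iterates stay positive and $\alpha_t$ is well defined.

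With $f$ and $f'$ evaluated at $x=x^t$, the first three conditional moments of $\tilde g^t$ are $f'$, $\lambda_tf$ and $\lambda_t^2ff'$. By (6),

$$\begin{aligned}
\mathbb E_t\,x^{t+1}&=x-\tfrac12f'\le x,\\
\mathbb E_t(x^{t+1})^2&=x^2-(1-\lambda_t/4)f-(f')^2,\\
\mathbb E_t(x^{t+1})^3&=x^3-\tfrac32x^2f'+\tfrac34\lambda_txf-\tfrac18\lambda_t^2ff'\le x^3.
\end{aligned}\tag{7}$$

**Checking Assumption 1.** Put $\mu_t=\mathbb Ex^t$ and $F_t=\mathbb Ef(x^t)$. By (7), $\mu_t$ is nonincreasing. Hence (6) gives $F_t\le c$ and

$$F_t\le c\mu_t\le c\mu_{t-1}\le F_{t-1}+c^2.$$

It follows that $\lambda_t^2F_t\le4c^2+2\lambda_{t-1}F_{t-1}$. After division by $4$, this is Assumption 1 with $\beta=0$.

**The error of the average.** Summing the second line of (7) gives

$$\sum_{t<K}(1-\lambda_t/4)F_t=1-\mathbb E(x^K)^2-\sum_{t<K}\mathbb Ef'(x^t)^2.\tag{8}$$

In particular, $K(c\mu_K-c^2)\le\sum_{t<K}F_t\le2$, so $\mu_K\to0$. The Cauchy–Schwarz inequality and the third line of (7) give

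$$\mathbb E(x^K)^2\le\sqrt{\mu_K\,\mathbb E(x^K)^3}\le\sqrt{\mu_K}\to0.$$

The last sum in (8) is at most $Kc^2$. Hence both sides of (8) tend to $1$. Also, (6) and Jensen's inequality give

$$\sum_{t<K}F_t-Kc^2\le K\,\mathbb Ef(\hat x^k)\le\sum_{t<K}F_t.$$

The ratio of the two sides of (3) is therefore $\frac12\sum_{t<K}F_t+o(1)$.

**First claim.** Take $\lambda_t=2^{1-2^{-t}}$, which satisfies $\lambda_t^2=2\lambda_{t-1}$. Since $\sum_t(2-\lambda_t)<\infty$ and $F_t\le c$, the left side of (8) is $\frac12\sum_{t<K}F_t+\mathcal O(c)$. The ratio tends to $1$.

**Second claim.** Take $\lambda_t\equiv1$, so that the run is plain SGD. Now (8) gives $\sum_{t<K}F_t\to4/3$, and the ratio tends to $2/3$. Fix a $K$ for which it exceeds $1/2$.

Embed this problem in the first coordinate of $\mathbb R^d$ and run IntSGD with rule (2). The other coordinates stay zero, and the right side of (3) is unchanged. The rounding error in the first coordinate is at most $\sqrt{(8r_t+\varepsilon^2)/d}$. By induction on $t\le k$, the iterates are bounded uniformly in $d$ and these errors are $\mathcal O(d^{-1/2})$.

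The law of $g$ is weakly continuous in $x$. So, again by induction on $t$, the first coordinates of $(x^0,\dots,x^k)$ converge in law to the SGD trajectory as $d\to\infty$. By boundedness, $\mathbb Ef(\hat x^k)$ converges to its value under SGD. The ratio thus exceeds $1/2$ for large $d$. ∎

### B.2 Proof of Proposition 2

A convex function $\varphi$ with $M$-Lipschitz gradient satisfies

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2M\big(\varphi(y)-\varphi(x)+\langle\nabla\varphi(x),x-y\rangle\big)\tag{9}$$

for all $x,y\in\mathbb R^d$ (Nesterov, 2004, Theorem 2.1.5).

Put $h_i=\nabla f_i(x^*;\xi_i^t)$. These vectors are independent and their means sum to zero, so $\mathbb E\|\frac1n\sum_ih_i\|^2\le\sigma_*^2/(2n)$. Since $\|g_i^t-h_i\|\le L_i\|x^t-x^*\|$, all second moments are finite by the induction in Appendix A.2.

Take $V=\frac12\|\cdot-x^*\|^2$ and put $\delta_t=\mathbb Ef(x^t)-f(x^*)$, so that $\delta_t\le u_t$. Apply (9) to $f_i(\cdot;\xi_i^t)$ with $x=x^t$, $y=x^*$ and $M=\mathcal L/4$. This gives

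$$\mathbb E\|g^t\|^2\le\frac2n\sum_{i=1}^n\mathbb E\|g_i^t-h_i\|^2+\frac{\sigma_*^2}n\le\mathcal L(u_t-\delta_t)+\frac{\sigma_*^2}n.$$

Because $\eta_t\mathcal L\le1$, the bracket in (4) is at least $\delta_t-\eta_t\sigma_*^2/n$. Hence

$$\sum_{t=0}^k\eta_t\delta_t\le\frac{R^2}2+\Big(\frac{\sigma_*^2}n+\frac{\varepsilon^2}{4n}\Big)\Gamma_k.$$

Dividing by $H_k$ and applying Jensen's inequality finishes the proof. ∎
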